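# Machine-representable solutions of Augmented Lagrangian subproblems with large penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stopping test of an Augmented Lagrangian subproblem may be unattainable in finite precision, and this is a reason for decreasing the penalty parameter $\rho$. We ask for which $\rho$ a machine vector that passes the test exists at all. On a grid of spacing $\delta$, rounding the exact solution leaves a gradient of order $\delta\rho$. We prove that, near a nondegenerate solution and under small random perturbations of the data, the smallest gradient on the grid has order $\delta\rho^{\theta}$ in probability. Here $\theta\le 1$ is the largest ratio between the number of constraints in a subset and the number of variables on which they depend. If the structural entries of the Jacobian are perturbed, this holds for all large $\rho$ with $\delta\rho^\theta$ small. If only the objective and the right-hand side are perturbed, it holds for $\rho\le 1/\delta$ under a curvature condition, which we show to be generic. For arbitrary rational polynomial constraints we determine the exponent in a shorter range of $\rho$. The results concern the existence of machine vectors, with gradients evaluated exactly.

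**Key words:** Nonlinear programming, Augmented Lagrangian methods, penalty parameters, finite precision, Diophantine approximation.

**AMS Subject Classification:** 90C30, 65K05, 65G50, 11J83.

## 1 Introduction

We deal with the subproblems that arise when an Augmented Lagrangian method is applied to

$$\text{Minimize } f(x) \text{ subject to } h(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $m\geq1$. (Inequalities and bounds are discussed at the end of Section 3.) Given a penalty parameter $\rho$, a multiplier estimate $\bar\lambda$ and a tolerance $\varepsilon$, an outer iteration of a method such as Algencan [2] looks for $x$ with

$$\|\nabla L(x)\|\le\varepsilon,\qquad\text{where}\quad L(x)=f(x)+\frac\rho2\,\Big\|h(x)+\frac{\bar\lambda}{\rho}\Big\|_2^2. \tag{2}$$

Convergence and complexity analyses, including recent ones [6, 8], usually assume that such a point is delivered. Birgin and Martínez [7] dropped this assumption. They observed that floating-point arithmetic may put (2) out of reach, and they designed a method that lowers $\rho$ when feasibility is satisfactory but the subproblems remain incomplete. They did not quantify how large a penalty parameter is too large. We study the following question: *for which $\rho$ does there exist a machine vector that satisfies (2)?*

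The usual rounding analysis suggests an answer. If machine numbers have spacing $\delta$, rounding a stationary point of $L$ produces a gradient of order $\delta\|\nabla^2L\|\approx\delta\rho$. The same quantity appears in the limiting residual of Newton's method [19]. So one expects (2) to become impossible when $\rho$ exceeds $\varepsilon/\delta$.

However, the set defined by (2) is a thin curved plate, with $n-m$ sides of length about $\varepsilon$ and $m$ sides of length about $\varepsilon/\rho$. Its volume is larger than that of a grid cell as long as $\rho<(\varepsilon/\delta)^{n/m}$. Whether it actually contains a grid point is an arithmetic question.

We answer this question near a nondegenerate solution, for small random perturbations of the data. Let

$$\theta=\max_{\emptyset\ne I\subset\{1,\dots,m\}}\ \frac{|I|}{\text{number of variables on which the constraints } h_i,\ i\in I, \text{ depend}}.$$

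Theorem 3.1 says that the threshold is

$$\rho\approx(\varepsilon/\delta)^{1/\theta}.$$

Well below it, a machine vector satisfying (2) exists with probability close to one. Well above it, with probability close to one, there is none near the solution. The existence part is proved in two situations:

- The objective, the right-hand side and the structural entries of the Jacobian are perturbed. Then no upper bound on $\rho$ is needed.
- Only the objective and the right-hand side are perturbed, the constraints satisfy a generic curvature condition, and $\rho\le1/\delta$.

Such hypotheses are needed. A linear constraint with integer coefficients restores the threshold $\varepsilon/\delta$. Spheres show that, in the second situation, $1/\delta$ cannot be replaced by a higher power of $1/\delta$ valid in all dimensions.

For dense linear systems, the exponent $m/n$ is classical in Diophantine approximation [12]. Aka, Breuillard, Rosenzweig and de Saxcé [1] computed the almost sure Diophantine exponent on rationally defined manifolds of matrices, using the method of Kleinbock and Margulis [16]. This is the closest earlier work, and our Theorem 4.2 adapts it to polynomial constraints. In computer arithmetic, lattice reduction has been used to improve on the rounding of polynomial coefficients [10].

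These tools apply to (2) only after linearizing $h$, which introduces an error of order $\rho\varepsilon^2$ in the gradient. They are therefore confined to $\rho\lesssim1/\varepsilon$. For $\delta=10^{-16}$ and the tolerance $\varepsilon=10^{-8}$ of [7], this is just the range that rounding already covers. Theorem 3.1 goes beyond linearization and loses only constant factors.

Its proof is a variance estimate for the number of grid points in the curved plate. Variance estimates are a standard tool for random polynomials [3, 15] and for varieties over finite fields [17]. Averaging over a linear perturbation is familiar from pair correlation problems [20], and the random model is in the spirit of smoothed analysis [18]. We know of no earlier determination of the threshold for (2), or of its dependence on sparsity.

In Section 2 we define the model and reduce (2) to a distance problem. The main theorem is proved in Section 3. Polynomial constraints are treated in Section 4, and Section 5 contains the conclusions.

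**Notation.** We write $\|\cdot\|$ for the sup-norm and $\nabla h=(\nabla h_1,\dots,\nabla h_m)$. For $S\subset\{1,\dots,n\}$, $u_S$ is obtained from $u$ by setting to zero the coordinates outside $S$. The symbol $|\cdot|$ denotes cardinality or Lebesgue measure, and $\mathbb P$ denotes probability. The positive constants $c$ and $C$ may change from line to line. They never depend on $\rho$, $\delta$ or $\varepsilon$.

## 2 Subproblems and machine vectors

We assume throughout that $f$ is $C^2$ and $h$ is $C^3$ near a KKT point $x^*$ of (1) with multiplier $\lambda^*$, and that

$$M=\begin{pmatrix}\nabla^2f(x^*)+\sum_i\lambda_i^*\nabla^2h_i(x^*)&\nabla h(x^*)\\ \nabla h(x^*)^T&0\end{pmatrix}$$

is nonsingular. This is the case under linear independence of the constraint gradients and second-order sufficiency.

For each $i$, let $S_i$ be a set of indices such that $h_i$ depends only on the variables $x_j$, $j\in S_i$. We define

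$$S(I)=\bigcup_{i\in I}S_i,\qquad \theta=\max_{I\neq\emptyset}\frac{|I|}{|S(I)|}. \tag{3}$$

Since $\nabla h(x^*)$ has rank $m$, we have $m/n\le\theta\le1$.

The machine vectors will be the points of $\delta\mathbb Z^n$. This describes fixed-point arithmetic. After a fixed diagonal scaling, it also describes binary floating-point arithmetic near any point whose coordinates are in the normal range and are not powers of two in absolute value.

An individual problem may have a solution that happens to be a machine vector, so we consider the perturbed problems

$$\text{Minimize } f(x)-a^Tx\ \text{ subject to }\ h_B(x)=b,\qquad h_B(x)=h(x)+B(x-x^*). \tag{4}$$

The matrix $B$ always satisfies $B_{ij}=0$ for $j\notin S_i$, and we identify it with the vector of its remaining entries. For a fixed small $r>0$ we use two models.

**Model 1.** $B=0$, and $(a,b)$ is uniformly distributed on $\{\|(a,b)\|\le r\}$.

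**Model 2.** $(a,b,B)$ is uniformly distributed on $\{\|(a,b,B)\|\le r\}$.

Our results are upper bounds on probabilities, so they extend to any bounded density on these cubes.

The estimate $\bar\lambda$ may be any function of $(a,b,B)$ whose norm and Lipschitz constant are bounded by a fixed $\Lambda$. For example, it may be a constant, or the exact multiplier of (4). From now on $L$ is the Augmented Lagrangian of (4), so that

$$\nabla L(x)=\nabla f(x)-a+\nabla h_B(x)\lambda(x),\qquad \lambda(x)=\bar\lambda+\rho\,(h_B(x)-b).$$

Let $Q_s=\{x:\|x-x^*\|\le s\}$ and $U=Q_{5\sigma}$. The quantity to be estimated is

$$E=\min\{\|\nabla L(x)\| : x\in U\cap\delta\mathbb Z^n\}.$$

Thus, (2) has a machine solution in $U$ if and only if $E\le\varepsilon$.

All statements below assume that $\sigma$ is small enough, that $r$ is then small enough, and that $\rho\ge\rho_0$ for a large enough $\rho_0\geq1$. The constants may depend on $f$, $h$, the sets $S_i$, $\sigma$, $r$ and $\Lambda$.

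The first lemma compares the gradient with the distance

$$d(x,y)=\max\{\|x-y\|,\ \rho\|h_B(x)-h_B(y)\|\}.$$

It rests on the classical device of treating $\lambda(x)$ as an independent variable [5, 14].

**Lemma 2.1.** *The function $L$ has a stationary point $y\in Q_\sigma$, depending continuously on the data, with the following properties.*

1. *If $x\in U$ and $\min\{\|\nabla L(x)\|,d(x,y)\}\le c$, then $C^{-1}d(x,y)\le\|\nabla L(x)\|\le C\,d(x,y)$.*
2. *The random vector $y$ in Model 1, or $(y,B)$ in Model 2, has a density bounded by $C$.*

*Proof.* Define

$$\Psi(x,\lambda)=\big(\nabla f(x)+\nabla h_B(x)\lambda,\ h_B(x)-\lambda/\rho\big).$$

There is a closed cube $W$ centered at $(x^*,\lambda^*)$ on which $\|M^{-1}\Psi'-\mathrm{Id}\|\le1/2$ for all small $B$ and $1/\rho$. Therefore $\Psi$ is bi-Lipschitz on $W$, with uniform constants. Moreover, $\Psi(x^*,\lambda^*)=O(r+1/\rho_0)$. By the contraction principle, the equation

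$$\Psi(y,\lambda_y)=(a,\ b-\bar\lambda/\rho) \tag{5}$$

has a unique solution in $W$. It depends continuously on the data and lies at distance $O(r+1/\rho_0)$ from $(x^*,\lambda^*)$. We may assume that this distance is at most $\sigma$. Equation (5) says that $\lambda_y=\lambda(y)$ and $\nabla L(y)=0$.

For every $x\in U$,

$$\Psi(x,\lambda(x))-\Psi(y,\lambda(y))=(\nabla L(x),0),\qquad \|(x,\lambda(x))-(y,\lambda(y))\|=d(x,y).$$

So the first claim holds whenever $(x,\lambda(x))\in W$. This inclusion is clear if $d(x,y)\le c$. If $\|\nabla L(x)\|\le c$, it follows from

$$\nabla h_B(x)(\lambda(x)-\lambda^*)=\nabla L(x)+a-\nabla f(x)-\nabla h_B(x)\lambda^*=O(c+r+\sigma),$$

because $\nabla h_B(x)$ is uniformly injective.

Now fix $B$ and let $\rho\ge2\Lambda$. The right-hand side of (5) is an injective function of $(a,b)$ whose inverse has Lipschitz constant at most 2. Hence $(a,b)$ is a uniformly Lipschitz function of $(y,\lambda_y)\in W$. For any Borel set $Z$, the data $(a,b)$ for which $y\in Z$ therefore have measure at most $C|Z|$. Integrating over $B$ in Model 2 completes the proof. □

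Let

$$D(y,B)=\min\{d(x,y): x\in U\cap\delta\mathbb Z^n\}.$$

By Lemma 2.1, for $\varepsilon\le c$,

$$E\le\varepsilon\ \Rightarrow\ D\le C\varepsilon,\qquad\qquad D\le\varepsilon\ \Rightarrow\ E\le C\varepsilon. \tag{6}$$

It remains to estimate the measure of the sets on which $D$ is small or large.

We will use the following charts. For $I\ne\emptyset$, the functions $h_{B,i}$, $i\in I$, together with $|S(I)|-|I|$ suitable coordinates, form a system of coordinates for the variables $x_{S(I)}$ on $U$. Similarly, there is a projection $\pi$ onto $n-m$ coordinates such that

$$\Phi(x)=(\pi x,\ h_B(x))$$

is a chart of $U$. For $\|B\|\le3r$ these charts are uniformly bi-Lipschitz. They and their inverses have bounded derivatives up to order three, also with respect to $B$.

## 3 Attainable precision

We begin with the obstruction. A group of constraints that depends on few variables takes few values on the grid.

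**Lemma 3.1.** *For $\delta\le c$, $\varepsilon>0$ and $\|B\|\le r$,*

$$|\{y\in Q_\sigma: D(y,B)\le\varepsilon\}|\le C\,\frac{\varepsilon}{\delta\rho^\theta}.$$

*Proof.* Let $I$ attain the maximum in (3), and put $S=S(I)$. If $D(y,B)\le\varepsilon$, there is a grid point $x\in U$ such that $\|x_S-y_S\|\le\varepsilon$ and $|h_{B,i}(x)-h_{B,i}(y)|\le\varepsilon/\rho$ for $i\in I$. These conditions involve only $x_S$, which takes at most $C\delta^{-|S|}$ values. By the chart associated with $I$, each value accounts for a set of points $y$ of measure at most $C\varepsilon^{|S|}\rho^{-|I|}$. The total is at most $C(\varepsilon/(\delta\rho^\theta))^{|S|}$. This proves the claim if $\varepsilon\le\delta\rho^\theta$. Otherwise the claim is trivial. □

For the converse in Model 1, we need the constraints to be curved. For $I\neq\emptyset$, let $\Gamma_I$ be the closure of

$$\big\{(u_{S_i}/\|u_{S_i}\|)_{i\in I}\ :\ u\in\mathbb R^n,\ u_{S_i}\neq0\text{ for all }i\in I\big\}.$$

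**Curvature condition.** *For every $I\ne\emptyset$ and every $(v^i)_{i\in I}\in\Gamma_I$ such that $\nabla h_i(x^*)^Tv^i=0$ for all $i\in I$, the vectors $\nabla^2h_i(x^*)v^i$, $i\in I$, are linearly independent.*

For a single constraint, the condition says that no nonzero tangent vector supported on $S_1$ lies in the kernel of the Hessian. It holds for spheres, ellipsoids and their Cartesian products. The next lemma shows that it is generic for every sparsity pattern.

**Lemma 3.2.** *Consider the space of tuples $(p_i,H_i)_{i=1}^m$, where $p_i$ is a vector supported on $S_i$ and $H_i$ is a symmetric matrix supported on $S_i\times S_i$. The values of $(\nabla h_i(x^*),\nabla^2h_i(x^*))_{i=1}^m$ for which the curvature condition fails form a closed semialgebraic subset of codimension at least two.*

*Proof.* Failure means that, for some $I$, $v\in\Gamma_I$ and unit vector $\xi\in\mathbb R^I$,

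$$p_i^Tv^i=0\quad(i\in I),\qquad\sum_{i\in I}\xi_iH_iv^i=0. \tag{7}$$

The set of such tuples is semialgebraic, and it is closed by compactness. Replacing $I$ by the support of $\xi$, we may assume that all $\xi_i\ne0$.

As $H_i$ varies, $H_iv^i$ ranges over all vectors supported on $S_i$. So, for fixed $(v,\xi)$, (7) consists of $|I|+|S(I)|$ independent linear equations. On the other hand, $\Gamma_I$ is the closure of a semialgebraic image of a subset of the unit sphere of $\mathbb R^{S(I)}$. Hence $(v,\xi)$ ranges over a semialgebraic set of dimension at most $(|S(I)|-1)+(|I|-1)$. The claim follows from the dimension theory of semialgebraic sets [9, Section 2.8]. □

In Lemmas 3.3–3.5 we assume either Model 2, or Model 1 with the curvature condition. We put

$$\varepsilon=t\,\delta\rho^\theta,\qquad K=\varepsilon/\delta=t\rho^\theta,\qquad\eta=\varepsilon/\rho,\qquad\kappa=\varepsilon^{n-m}\eta^m,\qquad \mu_0=\kappa/\delta^{n}=K^n\rho^{-m},$$

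where $t\ge1$ and $\varepsilon\le c$. The number $\mu_0$ is the volume of the plate measured in grid cells. The difficult case is

$$K\le c_1\rho,\qquad\text{that is,}\qquad\eta\le c_1\delta, \tag{8}$$

where $c_1\le1/3$ is a small constant fixed in the proof of Lemma 3.3. Note that (8) implies $\theta<1$.

We count grid points with smooth weights. Let $w:\mathbb R^n\to[0,1]$ and $\psi:\mathbb R^m\to[0,1]$ be smooth even functions, equal to 1 on the cube of radius $1/2$ and supported in the unit cube. Define

$$k(x,y)=w\Big(\frac{x-y}{\varepsilon}\Big)\,\psi\Big(\frac{h_B(x)-h_B(y)}{\eta}\Big),\qquad\mu(y,B)=\delta^{-n}\int k(x,y)\,dx.$$

If $k(x,y)>0$, then $d(x,y)\le\varepsilon$.

Fix a smooth function $\chi(y,B)\ge0$ that equals 1 on $Q_{2\sigma}\times\{\|B\|\le r\}$ and is supported in $Q_{3\sigma}\times\{\|B\|\le2r\}$. Pairs of points that differ by $u$ are counted by

$$R(x,B,u)=\int\chi(y,B)\,k(x,y)\,k(x+u,y)\,dy.$$

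Its average is defined by

$$A(u)=\int R(x,0,u)\,dx\ \ \text{(Model 1)},\qquad A(u)=\delta^n\sum_{x\in\delta\mathbb Z^n}\int R(x,B,u)\,dB\ \ \text{(Model 2)}.$$

The function $A$ is nonnegative and vanishes for $\|u\|\ge2\varepsilon$.

A change of variables separates the two scales $\varepsilon$ and $\eta$. For $x\in Q_{4\sigma}$ and $(s,p)$ in the unit cube of $\mathbb R^{n-m}\times\mathbb R^m$, let

$$Y=\Phi^{-1}\big(\Phi(x)+(\varepsilon s,\eta p)\big).$$

Writing $Y-x$ as the integral of $(\Phi^{-1})'$ along a segment, we see that $(Y-x)/\varepsilon$ and its first derivatives in $(x,B)$ are bounded. For any continuous function $G$,

$$\int k(x,y)G(y)\,dy=\kappa\int w\Big(\frac{x-Y}{\varepsilon}\Big)\psi(p)\,\frac{G(Y)}{|\det\Phi'(Y)|}\,ds\,dp. \tag{9}$$

Since $k$ is symmetric, taking $G=1$ gives, for $y\in Q_{4\sigma}$,

$$c\mu_0\le\mu(y,B)\le C\mu_0,\qquad\|\nabla_y\mu(y,B)\|\le C\mu_0. \tag{10}$$

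The following lemma is the central estimate. Although $k$ varies on the scale $\eta$, which is smaller than the grid spacing, $A$ varies only on the scale of the coordinates of $u$.

**Lemma 3.3.** *Assume (8). Suppose that each $\|u_{S_i}\|$ is either zero or at least $\delta/2$, and let $I=\{i:u_{S_i}\neq0\}$. Then*

$$A(u)\le C\kappa\prod_{i\in I}\frac{\eta}{\|u_{S_i}\|}. \tag{11}$$

*If $|u_j|\ge\delta/2$ for all $j$, then*

$$\|\nabla A(u)\|\le\frac{C\kappa}{\min_j|u_j|}\prod_{i=1}^m\frac{\eta}{\|u_{S_i}\|}. \tag{12}$$

*Proof.* We may assume that $\|u\|\le2\varepsilon$. Put $\Delta=h_B(x+u)-h_B(x)$. By (9),

$$R(x,B,u)=\kappa\int g\ \psi(\Delta/\eta-p)\,ds\,dp,$$

where

$$g=\frac{\chi(Y,B)\,\psi(p)}{|\det\Phi'(Y)|}\;w\Big(\frac{x-Y}{\varepsilon}\Big)\,w\Big(\frac{x+u-Y}{\varepsilon}\Big).$$

The function $g$ vanishes unless $x\in Q_{3\sigma+\varepsilon}$ and $\|B\|\le2r$, and it satisfies

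$$|g|+\|\nabla_{(x,B)}\,g\|+\varepsilon\|\nabla_ug\|\le C. \tag{13}$$

Let $\omega=x$ in Model 1. In Model 2, let $\omega=B$, with $x$ fixed. Since $\delta^n|U\cap\delta\mathbb Z^n|\le C$, it suffices to prove (11) and (12), without the factor $\kappa$, for

$$T(u)=\int g\ \psi(\Delta/\eta-p)\,d\omega,$$

uniformly in the remaining parameters. If $I$ is empty, (11) follows from (13). Otherwise, for $i\in I$, put $v^i=u_{S_i}/\|u_{S_i}\|$ and

$$F_i(\omega)=\frac{\Delta_i}{\|u_{S_i}\|}=\int_0^1\nabla h_{B,i}(x+\tau u)^Tv^i\,d\tau.$$

As $h$ is $C^3$, the map $F=(F_i)_{i\in I}$ has uniformly bounded first and second derivatives in $\omega$.

We claim that there is a constant $\gamma>0$ such that

$$\|F(\omega)\|\le\gamma\quad\Longrightarrow\quad\Big\|\sum_{i\in I}\xi_i\nabla F_i(\omega)\Big\|_2\ge\gamma\|\xi\|_2\ \text{ for all }\xi. \tag{14}$$

In Model 2 we have $\partial F_i/\partial B_{ij}=v^i_j$. The gradients $\nabla F_i$ then have disjoint supports and Euclidean norm at least 1, so (14) holds with $\gamma=1$.

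In Model 1, the curvature condition and compactness give $\gamma>0$ such that

$$\max_{i\in I}|\nabla h_i(x^*)^Tv^i|+\Big\|\sum_{i\in I}\xi_i\nabla^2h_i(x^*)v^i\Big\|_2\ge3\gamma$$

for all $v\in\Gamma_I$ and $\|\xi\|_2=1$. If $\sigma$ is small, the two terms differ by at most $\gamma/2$ from $\|F\|$ and $\|\sum\xi_i\nabla F_i\|_2$, respectively. This proves (14).

Fix $c_1\le\min\{1/3,\gamma/8\}$. Let $Z$ be the set of those $\omega$ in the support of $g$ for which

$$|F_i(\omega)|\le2\eta/\|u_{S_i}\|\qquad(i\in I).$$

The integrand of $T$ is supported in $Z$. By (8), $\|F\|\le4c_1\le\gamma/2$ on $Z$.

Take $\omega_0\in Z$. By (14) and the bound on $F''$, the map $F$, together with the orthogonal projection onto $\ker F'(\omega_0)$, is a uniformly bi-Lipschitz chart on a ball of fixed radius centered at $\omega_0$. A bounded number of these balls covers $Z$. Therefore

$$|Z|\le C\prod_{i\in I}\frac{\eta}{\|u_{S_i}\|}, \tag{15}$$

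and (11) follows.

To prove (12), fix an index $l$ and let $e_i=\partial_lh_{B,i}(x+u)/\|u_{S_i}\|$. On the open set $\{\|F\|<\gamma\}$ define the vector field

$$X(\omega)=F'^T(F'F'^T)^{-1}e.$$

By (14), $\|X\|+\|X'\|\le C/\min_j|u_j|$. The identity $F'X=e$ says that the derivative of $\Delta$ along $X$ equals $\partial\Delta/\partial u_l$. Hence

$$\frac{\partial}{\partial u_l}\psi(\Delta/\eta-p)=X^T\nabla_\omega\big[\psi(\Delta/\eta-p)\big].$$

Since $Z$ is a compact subset of $\{\|F\|<\gamma\}$, integration by parts gives

$$\frac{\partial T}{\partial u_l}=\int\Big(\frac{\partial g}{\partial u_l}-\operatorname{div}_\omega(gX)\Big)\,\psi(\Delta/\eta-p)\,d\omega.$$

By (13) and $\min_j|u_j|\le2\varepsilon$, the integrand is at most $C/\min_j|u_j|$ in absolute value. It is supported in $Z$, so (15) yields (12). □

The variance of the count will be governed by the error of a Riemann sum for $A$. The exponent $\theta$ enters when this error is estimated.

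**Lemma 3.4.** *Under (8),*

$$\sum_{z\in\mathbb Z^n}A(\delta z)-\int A(\delta z)\,dz\le\frac{C\kappa\mu_0}{t}.$$

*Proof.* Associate with $z\in\mathbb Z^n$ the cell $z+[-1/2,1/2]^n$. Only the cells with $\|z\|\le3K$ contribute. Define $\varphi(0)=\rho$, and $\varphi(s)=3K/s$ for integers $1\le s\le3K$. By (8), $\varphi$ is nonincreasing, and $\varphi\ge1$.

We first show that

$$\prod_{i=1}^m\varphi(\|z_{S_i}\|)\le\prod_{j=1}^n\varphi(|z_j|)^\theta. \tag{16}$$

Let $\alpha_j=\log\varphi(|z_j|)\ge0$, so that $\log\varphi(\|z_{S_i}\|)=\min_{j\in S_i}\alpha_j$. For $\beta>0$, let $I_\beta=\{i:\min_{j\in S_i}\alpha_j>\beta\}$. Then $S(I_\beta)\subset\{j:\alpha_j>\beta\}$, and (3) gives

$$|I_\beta|\le\theta\,|\{j:\alpha_j>\beta\}|.$$

Integrating over $\beta\in(0,\infty)$ proves (16).

Since $0<\theta<1$ and $K\le\rho$, we also have

$$\varphi(0)^\theta=\frac Kt,\qquad\sum_{1\le s\le3K}\varphi(s)^\theta\le CK,\qquad\sum_{1\le s\le3K}\frac{\varphi(s)^\theta}{s}\le CK^\theta\le\frac{CK}{t}. \tag{17}$$

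Consider first the vectors $z$ that have a zero coordinate. As $\eta/\delta=K/\rho$, (11) and (16) give

$$A(\delta z)\le C\kappa\rho^{-m}\prod_j\varphi(|z_j|)^\theta.$$

By (17), the sum over these $z$ is at most $C\kappa\rho^{-m}K^n/t$. The integrals over their cells are nonnegative and may be discarded.

If $z$ has no zero coordinate, then $|z'_j|\ge|z_j|/2$ for every $z'$ in its cell. By (12) and (16), $A(\delta z)$ differs from the integral of $A(\delta z')$ over the cell by at most

$$C\kappa\rho^{-m}\Big(\sum_{l=1}^n\frac1{|z_l|}\Big)\prod_j\varphi(|z_j|)^\theta.$$

By (17), the sum of these errors is again at most $C\kappa\rho^{-m}K^n/t=C\kappa\mu_0/t$. □

We can now show that most points are close to the grid in the distance $d$.

**Lemma 3.5.** *In Model 1 assume also that $\rho\delta\le1$. Then, whether or not (8) holds, the set of points $y\in Q_\sigma$ (Model 1), or of pairs $(y,B)\in Q_\sigma\times\{\|B\|\le r\}$ (Model 2), for which $D(y,B)>C\varepsilon$ has measure at most $C/t$.*

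*Proof.* If (8) fails, the grid point nearest to $y$ shows that $D\le C\rho\delta\le C\varepsilon/c_1$ everywhere. So assume (8).

*Model 2.* Define

$$N(y,B)=\sum_{x\in\delta\mathbb Z^n}k(x,y),\qquad q(x)=\iint\chi(y,B)\,\mu(y,B)\,k(x,y)\,dy\,dB.$$

Directly from the definitions, with integrals over $(y,B)$ on the left,

$$\int\chi N^2=\delta^{-n}\sum_zA(\delta z),\qquad\int\chi N\mu=\sum_{x\in\delta\mathbb Z^n}q(x)=\delta^{-n}\int A(\delta z)\,dz,\qquad\int\chi\mu^2=\delta^{-n}\int q.$$

Therefore

$$\int\chi(N-\mu)^2=\delta^{-n}\Big[\sum_zA(\delta z)-\int A(\delta z)\,dz\Big]+\Big[\delta^{-n}\int q-\sum_{x\in\delta\mathbb Z^n}q(x)\Big].$$

By Lemma 3.4, the first term is at most $C\mu_0^2/t$. By (9) and (10), $\|\nabla q\|\le C\kappa\mu_0$, and $q$ is supported in $U$. Hence the second term is at most $C\delta\mu_0^2$. This is also at most $C\mu_0^2/t$, because $t\delta\le\varepsilon\leq1$.

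Where $N=0$ we have $(N-\mu)^2\ge c\mu_0^2$, by (10). So the pairs with $\chi=1$ and $N=0$ have measure at most $C/t$. Where $N>0$ we have $D\le\varepsilon$.

*Model 1.* We first shift the grid by a vector $\tau$ uniformly distributed on $[0,\delta)^n$. Let

$$N(y,\tau)=\sum_{x\in\tau+\delta\mathbb Z^n}k(x,y).$$

Its mean over $\tau$ is $\mu(y,0)$, and

$$\int\chi\ \mathbb E_\tau(N-\mu)^2\,dy=\delta^{-n}\Big[\sum_zA(\delta z)-\int A(\delta z)\,dz\Big]\le\frac{C\mu_0^2}{t}.$$

Consequently, there is a shift $\tau$ for which

$$|\{y'\in Q_{2\sigma}:N(y',\tau)=0\}|\le C/t.$$

Now we remove the shift. If $y\in Q_\sigma$ and $N(y+\tau,\tau)>0$, there is $x\in\delta\mathbb Z^n$ with $d(x+\tau,y+\tau)\le\varepsilon$. Since $h''$ is bounded and $\rho\delta\le1$,

$$\big\|[h(x+\tau)-h(y+\tau)]-[h(x)-h(y)]\big\|\le C\delta\varepsilon\le C\varepsilon/\rho.$$

Thus $d(x,y)\le C\varepsilon$, which completes the proof. □

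The main theorem follows by combining the two estimates.

**Theorem 3.1.** *Under the assumptions of Section 2, there are $c,C>0$ such that the following statements hold for all $\rho\ge\rho_0$ and $\delta,\varepsilon\in(0,c]$.*

1. *In both models,*
$$\mathbb P\{E\le\varepsilon\}\le C\,\frac{\varepsilon}{\delta\rho^\theta}.$$
2. *In Model 2, and also in Model 1 if the curvature condition holds and $\rho\le1/\delta$,*
$$\mathbb P\{E>\varepsilon\}\le C\,\frac{\delta\rho^\theta}{\varepsilon}.$$

*In particular, under the hypotheses of the second statement, if $t\geq1$ and $t\delta\rho^\theta\le c$, then*

$$\mathbb P\{t^{-1}\delta\rho^\theta\le E\le t\,\delta\rho^\theta\}\ge1-2C/t.$$

*Proof.* The first statement follows from (6), Lemma 3.1 and the density bound of Lemma 2.1.

For the second, apply Lemma 3.5 with $\varepsilon/C'$ in place of $\varepsilon$. Here $C'$ is large enough that, by (6), $E\le\varepsilon$ outside the exceptional set. If $t=\varepsilon/(C'\delta\rho^\theta)\ge1$, Lemma 2.1 bounds the probability of that set by $C/t$. If $t<1$, the assertion is trivial after enlarging $C$. □

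**Remarks.**

- *Rounding.* The grid point nearest to $y$ satisfies (2) with probability at most $C\varepsilon/(\delta\rho)$. Indeed, in the cell of a grid point $x$, the points $y$ with $|h_{B,1}(y)-h_{B,1}(x)|\le C\varepsilon/\rho$ have measure at most $C\delta^{n-1}\varepsilon/\rho$, and Lemma 2.1 applies. So, under the hypotheses of the second statement, the correctly rounded solution is worse than the best machine vector by a factor of order $\rho^{1-\theta}$.

- *Values of $\theta$.* For dense constraints, $\theta=m/n$. For a product of spheres in $\mathbb R^k$, $\theta=1/k$. If every constraint has at least $k$ variables and every variable occurs in at most $l$ constraints, then $\theta\le l/k$. A single constraint in two variables forces $\theta\ge1/2$, however large the problem is.

- *Orders of magnitude.* Take $\delta=10^{-16}$ and $\varepsilon=10^{-8}$, and ignore constants. The threshold for $\rho$ is $10^8$ if $\theta=1$ and $10^{16}$ if $\theta=1/2$. In Model 2 with $\theta=1/3$ it is $10^{24}$, which exceeds the value $10^{20}$ at which the runs in [7] are interrupted.

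- *Inequalities.* Suppose that strict complementarity holds, and that the assumptions of Section 2 hold with the active inequalities regarded as equalities. Then Theorem 3.1 applies to the Powell–Hestenes–Rockafellar function used in [7]. For large $\rho$, the inactive constraints contribute nothing on $U$. At a point of $U$ where either version of the gradient is small, the argument of Lemma 2.1 shows that the multiplier estimates of the active inequalities are close to the optimal ones, and hence positive. The two gradients coincide at such points.

- *Bounds.* Inactive bounds do not affect the projected gradient test on $U$ for small $\varepsilon$. If variables are held at active bounds, the theorem applies to the problem in the remaining variables.

## 4 Polynomial constraints

In this section we use Model 1 and do not assume the curvature condition. We first show that integer coefficients create obstructions that the sparsity pattern does not detect.

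**Theorem 4.1.** *Suppose that some $h_i$ is a polynomial of degree $k\geq1$ with integer coefficients, and that $1/\delta$ is an integer. Then, for $\rho\ge\rho_0$ and $\delta,\varepsilon\in(0,c]$,*

$$\mathbb P\{E\le\varepsilon\}\le C\,\frac{\varepsilon}{\rho\,\delta^k}.$$

*Proof.* We have $h_i(\delta\mathbb Z^n)\subset\delta^k\mathbb Z$. By (6), $E\le\varepsilon$ implies that $h_i(y)$ is within $C\varepsilon/\rho$ of $\delta^k\mathbb Z$. In the chart $\Phi$, such points form at most $C\delta^{-k}$ slabs of width $C\varepsilon/\rho$. The result follows from Lemma 2.1. □

For $k=1$ this shows that the usual estimate $\delta\rho$ is exact. So the curvature condition cannot simply be dropped in Model 1.

For $k=2$, take $h(x)=\|x\|_2^2-1$ with $n\ge3$. The curvature condition holds and $\theta=1/n$. If $\rho=\delta^{-s}$ with $n/(n-1)<s<2$, then $\rho\delta^2\to0$ and $\rho\delta^2/(\delta\rho^\theta)\to\infty$ as $\delta\to0$. Hence the second statement of Theorem 3.1 fails for these $\rho$. Since $n$ is arbitrary, the restriction $\rho\le\delta^{-1}$ cannot be relaxed to $\rho\le\delta^{-s}$ for any $s>1$ independent of the dimension.

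In the range where linearization is valid, the exponent can be determined for all rational polynomial constraints. Let $J(x)=\nabla h(x)^T$, and let $\mathcal N(x)$ be the range of $\nabla h(x)$. For a nonzero subspace $V$ spanned by integer vectors, define

$$j(V)=\min_{x\in U}\dim(V\cap\mathcal N(x)),\qquad\theta_h=\max_V\frac{j(V)}{\dim V}.$$

The subspaces $V$ play the role of the rational pencils of [1]. Taking $V=\mathbb R^{S(I)}$ shows that $\theta\le\theta_h\le1$. Moreover, $\theta_h=1$ if and only if a fixed nonzero integer vector lies in all the spaces $\mathcal N(x)$. For the distance constraint $\|p-q\|_2^2=1$ with $p,q\in\mathbb R^k$, we have $\theta=1/(2k)$ and $\theta_h=1/k$.

We will use two known results.

**(Q)** *Quantitative nondivergence* ([16, Theorem 5.2], with the sublevel estimate for polynomials of [11]). Let $G$ be a polynomial map from $\mathbb R^n$ to the nonsingular $n\times n$ matrices. Let $\mathcal B$ be a ball and $0<c_0\le1/n$. Suppose that

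$$\sup_{x\in\mathcal B}\|G(x)z_1\wedge\dots\wedge G(x)z_k\|\ge c_0$$

for all $k$ and all linearly independent $z_1,\dots,z_k\in\mathbb Z^n$. Then, for $s\ge1$, the points $y\in\mathcal B$ for which $G(y)\mathbb Z^n$ has a nonzero vector shorter than $1/s$ form a set of measure at most $Cs^{-\beta}$. The constants $C,\beta>0$ depend only on $n$, $c_0$, $\mathcal B$ and a bound on the degree of $G$.

**(T)** *Transference* [13, Chapter XI]. If a lattice in $\mathbb R^n$ has no nonzero vector shorter than $1/s$, then every point of $\mathbb R^n$ is within $Cs$ of the dual lattice, where $C$ depends only on $n$.

**Theorem 4.2.** *Suppose that the components of $h$ are polynomials with rational coefficients. There is $\alpha>0$ such that, for $\rho\ge\rho_0$ and $\delta,\varepsilon\in(0,c]$ with $\delta\rho^{1+\theta_h}\le1$,*

$$\mathbb P\{E\le\varepsilon\}\le C\,\frac{\varepsilon}{\delta\rho^{\theta_h}},\qquad\mathbb P\{E>\varepsilon\}\le C\Big(\frac{\delta\rho^{\theta_h}}{\varepsilon}\Big)^\alpha.$$

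*Proof.* By (6) and Lemma 2.1, it is enough to prove the corresponding estimates for $D$ and Lebesgue measure on $Q_\sigma$.

For the first estimate we may assume that $\varepsilon\le\delta\rho^{\theta_h}$, so that $\varepsilon,\delta\le1/\rho$. Let $V$ attain the maximum that defines $\theta_h$, and put $k=\dim V$ and $j=j(V)$. Let $T$ be an integer $k\times n$ matrix whose rows span $V$.

Consider a grid cell that meets $Q_\sigma$, with center $y_0$. Suppose that $y$ is in this cell and $d(x,y)\le\varepsilon$ for a grid point $x$. By Taylor's formula, $y-x$ belongs to

$$\mathcal P=\{v:\|v\|\le\varepsilon,\ \|J(y_0)v\|\le C\varepsilon/\rho\}.$$

Hence $Ty\in\delta\mathbb Z^k+T\mathcal P$.

The vectors $\xi$ with $T^T\xi\in\mathcal N(y_0)$ form a subspace of dimension at least $j$. For these vectors, $|\xi^TTv|\le C\|\xi\|\varepsilon/\rho$ on $\mathcal P$. Therefore $|T\mathcal P|\le C\varepsilon^k\rho^{-j}$. As $y$ ranges over the cell, $Ty$ is uniformly distributed modulo $\delta\mathbb Z^k$. So the fraction of the cell on which $D\le\varepsilon$ is at most

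$$C(\varepsilon/\delta)^k\rho^{-j}=C\big(\varepsilon/(\delta\rho^{\theta_h})\big)^k.$$

This proves the first estimate.

For the second, define

$$e=\det(JJ^T),\qquad P=e\,\mathrm{Id}-J^T\operatorname{adj}(JJ^T)J,\qquad G=\rho^{\theta_h}(P+\rho^{-1}\mathrm{Id}).$$

Where $J$ has full rank, $P$ is $e$ times the orthogonal projector onto $\mathcal N^\perp$. Such points are dense in $\mathbb R^n$, so $G$ is positive definite everywhere. Uniformly for $y\in U$,

$$\|v\|+\rho\|J(y)v\|\le C\rho^{\theta_h}\|G(y)^{-1}v\|. \tag{18}$$

We now verify the hypothesis of (Q). Let $z_1,\dots,z_k$ be independent integer vectors spanning a subspace $V$. Put $j=j(V)$ and $\zeta=z_1\wedge\dots\wedge z_k$. For $x\in U$, decompose $\zeta=\sum_l\zeta_l(x)$ orthogonally, with $\zeta_l(x)\in\bigwedge^{k-l}\mathcal N(x)^\perp\wedge\bigwedge^l\mathcal N(x)$. Then, for every scalar $\tau$,

$$(P+\tau\,\mathrm{Id})z_1\wedge\dots\wedge(P+\tau\,\mathrm{Id})z_k=\sum_l(e+\tau)^{k-l}\tau^l\zeta_l. \tag{19}$$

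By choosing a basis of $V$ that extends a basis of $V\cap\mathcal N(x)$, we see that the first nonzero $\zeta_l(x)$ has index $l=\dim(V\cap\mathcal N(x))$. Thus the coefficient of $\tau^j$ in (19) is $e^{k-j}\zeta_j$, and it does not vanish identically on $U$.

By the left-hand side of (19), this coefficient is a vector of polynomials in $x$ of bounded degree. Their coefficients are rational, with a common denominator that depends only on $h$. By equivalence of norms on polynomials of bounded degree, its supremum on $Q_\sigma$ is at least a constant $c>0$ independent of $z_1,\dots,z_k$. Taking $\tau=1/\rho$ in (19) and using orthogonality, we obtain

$$\sup_{Q_\sigma}\|Gz_1\wedge\dots\wedge Gz_k\|_2\ge c\,\rho^{k\theta_h-j}\ge c.$$

So (Q) applies on a ball containing $Q_\sigma$, with constants independent of $\rho$.

The dual of $G(y)\mathbb Z^n$ is $G(y)^{-1}\mathbb Z^n$. By (Q), (T) and (18), for all $y\in Q_\sigma$ outside a set of measure $Cs^{-\beta}$ there is $x\in\delta\mathbb Z^n$ with

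$$\|x-y\|+\rho\|J(y)(x-y)\|\le Cs\,\delta\rho^{\theta_h}.$$

If the right-hand side is at most $\sigma$, Taylor's formula and $\delta\rho^{1+\theta_h}\le1$ give $d(x,y)\le Cs^2\delta\rho^{\theta_h}$. Choose $s$ so that the last bound equals $\varepsilon$. If $s\ge1$, this proves the second estimate with $\alpha=\beta/2$. If $s<1$, the estimate is trivial. □

**Remark.** In the range of Theorem 4.2, the point $x$ is an approximate solution of a closest vector problem in the lattice $G(y)^{-1}\mathbb Z^n$. Babai's algorithm [4] solves such problems within a factor that depends only on $n$.

## 5 Conclusions

We determined, up to constant factors and in probability, the largest penalty parameter for which an Augmented Lagrangian subproblem has a machine-representable solution near a nondegenerate KKT point. Under the hypotheses of Theorem 3.1 it is $(\varepsilon/\delta)^{1/\theta}$, where $\theta$ depends only on the sparsity pattern of the constraints.

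This separates the incomplete iterations of [7] into three ranges:

- For $\rho$ well below $\varepsilon/\delta$, the rounded solution passes the test.
- For $\rho$ well above $(\varepsilon/\delta)^{1/\theta}$, with high probability no machine vector near the solution passes it. No subproblem solver can avoid this, and decreasing $\rho$ is justified.
- In between, the rounded solution usually fails, but other machine vectors usually pass.

With a linear constraint that has small integer coefficients and is not perturbed, the middle range disappears.

The results have limitations. They concern one subproblem, with a multiplier estimate that depends on the data in a Lipschitz way, and not a whole run. The constants depend on the problem and on the size of the perturbation. Recognizing a solution in the middle range requires evaluating $h$ with absolute error of order $\varepsilon/\rho$, and thus with extra precision. We report no numerical experiments.

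Two questions remain open. One is whether these solutions can be found efficiently beyond the range of linearization. The other is whether, in Model 1, the restriction $\rho\le\delta^{-1}$ can be relaxed to $\rho\le\delta^{-1/(1-\theta)}$, the point at which quadratic constraints with integer coefficients obstruct the result.
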